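\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\bs}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\labelenumi}{(\roman{enumi})}
\renewcommand{\thesection}{\Roman{section}}

\title{On Epidemic Spreading under\\ Infection-Dependent Mobility on Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an SIS epidemic with standard incidence on a strongly connected network of $n$ regions. Susceptible and infected individuals travel along the same edges according to two different continuous time Markov chains. When the chains coincide, it is known that above the epidemic threshold a unique endemic equilibrium attracts every state that contains infection. We ask how far the chains may differ if this is to remain true for all infection and recovery rates. We prove that it remains true on every such network if infection multiplies the rate of leaving each region by a factor within $c/n$ of one, where $c>0$ is an absolute constant. The order $1/n$ is optimal: for all large $n$, a common factor $1\pm20/n$ gives an unstable endemic equilibrium for a suitable network and suitable rates. If the susceptible chain is symmetric, deviations up to $c/\log^{3/2}n$ are admissible. If infection changes each edge rate separately, relative deviations up to $c/n^2$ are admissible. This improves to $1/(3n)$, again of optimal order, when the susceptible chain has a uniform stationary distribution.
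\end{abstract}

\section{Introduction}

Travel carries an infection from one region to another, and the infection in turn affects travel. Sick individuals may postpone a journey, or leave sooner to seek care. The distribution of the population then depends on the epidemic, which closes a feedback loop between mobility and contagion. This paper determines how much of this feedback the usual threshold behavior of the SIS (Susceptible-Infected-Susceptible) model can withstand.

Threshold theorems for network SIS models go back to Lajmanovich and Yorke~\cite{LY}. Abhishek and Srivastava~\cite[Theorem~1]{AS} proved one for individuals who move according to a Continuous Time Markov Chain (CTMC). At or below a spectral threshold the disease dies out, and above it an endemic equilibrium is almost globally asymptotically stable. Related results appear in~\cite{GR,Yeo}, and a multi-layer version appears in~\cite{AS2}. In these global results for the endemic equilibrium, mobility does not depend on infection, so the population distribution evolves on its own.

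Allen, Bolker, Lou and Nevai~\cite{ABLN} allowed different dispersal rates $d_S$ and $d_I$ for the two groups on a symmetric network. They proved that the endemic equilibrium is unique and conjectured that it is globally attracting. Uniqueness was extended to asymmetric networks in~\cite{CSSW}, and the effect of state-dependent dispersal on prevalence was studied in~\cite{GL}. Global convergence is known when the infection and recovery rates are proportional~\cite{LP}, and the global dynamics has been described when one group does not move~\cite{SW}. For a related patch model, Jin and Wang~\cite{JW} obtained global attraction when the dispersal rates are sufficiently close, with the other parameters held fixed. Bai et al.~\cite{BDLZ} gave conditions for local stability in the reaction-diffusion version.

Some restriction is necessary. Li, Song, Zhang and Zhou~\cite{LSZZ} recently constructed periodic solutions of the reaction-diffusion model and an unstable endemic equilibrium on four patches. They also review a global stability result that requires infection rates to exceed twice the recovery rates. These works do not give a range of unequal, positive mobility rates in which global stability holds for all epidemic parameters and all networks of a given size.

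We provide such ranges, in three steps. First, we extend all five statements of~\cite[Theorem~1]{AS} to two different CTMCs, under a gain condition that involves only the two generators (Theorem~\ref{thm:main}). Second, we bound the gain and obtain tolerances that do not depend on the infection rates, the recovery rates or the time scales of travel (Theorem~\ref{thm:tol}). In particular, the conjecture of~\cite{ABLN} holds whenever $|d_I/d_S-1|\le c/\log^{3/2}n$, and its analogue for directed networks holds whenever $|d_I/d_S-1|\le c/n$. Third, we show that the order $1/n$ cannot be improved, whether infection slows travel or speeds it up (Theorem~\ref{thm:sharp}).

Section~\ref{sec:model} sets up the model, and Section~\ref{sec:analysis} proves the stability results. Section~\ref{sec:example} constructs the unstable networks, and Section~\ref{sec:conc} concludes. The Appendix proves an auxiliary estimate for Markov chains.

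\medskip\noindent
\textit{Mathematical notation:} Inequalities between vectors are componentwise, and $\bs x\gg\bs 0$ means that all entries are positive. The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the maximum absolute row sum of a matrix. The largest real part of an eigenvalue of $M$ is $\mu(M)$. The vector of ones is $\bs 1$, the coordinate vectors are $\bs e_k$, and $\ii=\sqrt{-1}$. The letters $c,c',C$ denote positive absolute constants, which may change between occurrences.

\section{SIS Model under Infection-Dependent Markovian Mobility}\label{sec:model}

Let $\mc G=(\mc V,\mc E)$ be a digraph on $\mc V=\{1,\dots,n\}$, with $n\ge2$. Susceptible individuals move with generator $Q=(q_{ij})$, and infected individuals move with generator $\hat Q=(\hat q_{ij})$. Both matrices have zero row sums. For $i\ne j$, the rates $q_{ij}$ and $\hat q_{ij}$ are positive if $(i,j)\in\mc E$ and zero otherwise. Set $\Delta=\hat Q-Q$.

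Let $x_i>0$ be the share of the total population located at node $i$, and let $p_i$ be the infected fraction there. Put $y_i=x_ip_i$. Node $i$ has infection rate $\beta_i>0$ and recovery rate $\delta_i\ge0$. Write $B=\diag(\beta_i)$, $D=\diag(\delta_i)$ and $P=\diag(p_i)$. The net rate of new infections at node $i$ is $f_i=\beta_iy_i(1-p_i)-\delta_iy_i$.

\begin{proposition}[\textbf{\textit{SIS model under infection-dependent mobility}}]
The vectors $\bs y$ and $\bs x$ satisfy
\begin{equation}\label{eq:model}
\dot{\bs y}=(\hat Q^\top+B-D)\bs y-PB\bs y,\qquad
\dot{\bs x}=Q^\top\bs x+\Delta^\top\bs y .
\end{equation}
\end{proposition}

\begin{proof}
The balance equations of the two groups are $\dot{\bs y}=\hat Q^\top\bs y+\bs f$ and $\dot{\bs x}-\dot{\bs y}=Q^\top(\bs x-\bs y)-\bs f$. Adding them gives the equation for $\bs x$.
\end{proof}

The state space is
\[
\Omega=\{(\bs y,\bs x):\ \bs 0\le\bs y\le\bs x,\ \bs x\gg\bs 0,\ \bs 1^\top\bs x=1\},
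\]
and stability is always understood relative to $\Omega$.

\begin{remark}[\textbf{\textit{Relation to earlier models}}]
For $\Delta=0$, system~\eqref{eq:model} written in the variables $(\bs p,\bs x)$ is the model of~\cite{AS}. For $\hat Q=dQ$ it is the patch model of~\cite{ABLN,CSSW}, with $d=d_I/d_S$.
\end{remark}

\section{Analysis of SIS Model under Infection-Dependent Mobility}\label{sec:analysis}

\begin{assumption}\label{as:conn}
The digraph $\mc G$ is strongly connected.
\end{assumption}

Let $\bs v\gg\bs 0$ be the stationary distribution of $Q$, and let $v_{\min}$ be its smallest entry. An equilibrium is \emph{disease-free} if $\bs y=\bs 0$ and \emph{endemic} otherwise. Define the threshold parameter $\mu_0$ and the \emph{mobility gain} $\kappa$ by
\[
\mu_0=\mu(\hat Q^\top+B-D),\qquad
\kappa=\max_k\frac1{v_k}\sum_iv_iG_{ik},\qquad
G_{ik}=\int_0^\infty\big|(\Delta e^{tQ})_{ik}\big|\,dt .
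\]
The integrals converge because $\Delta\bs 1=\bs 0$ and $e^{tQ}\to\bs 1\bs v^\top$ exponentially. The gain does not depend on $B$ or $D$.

\begin{theorem}[\textbf{\textit{Existence and Stability of Equilibria}}]\label{thm:main}
Under Assumption~\ref{as:conn}, system~\eqref{eq:model} has the following properties:
\begin{enumerate}
\item $\Omega$ is forward invariant, and $\bs y(0)\ne\bs 0$ implies $\bs y(t)\gg\bs 0$ for all $t>0$;
\item the only disease-free equilibrium is $(\bs 0,\bs v)$;
\item an endemic equilibrium exists if and only if $\mu_0>0$, and each one has $\bs y\gg\bs 0$;
\item the disease-free equilibrium is globally asymptotically stable if $\mu_0\le0$, and unstable if $\mu_0>0$;
\item if $\mu_0>0$ and $\kappa<1/3$, the endemic equilibrium is unique and locally exponentially stable, and it attracts every solution with $\bs y(0)\ne\bs 0$.
\end{enumerate}
\end{theorem}

When $\hat Q=Q$, we have $\kappa=0$, and conjugation by $\diag(\bs v)$ turns $Q^\top+B-D$ into the threshold matrix of~\cite{AS}. Thus \cite[Theorem~1]{AS} is a special case. Statements (i)--(iv) follow from standard arguments, which we include for completeness. Statement (v) rests on a small-gain argument of the type used for monotone control systems~\cite{AnS}.

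\begin{proof}
For $A\subset\mc V$ write $x(A)=\sum_{i\in A}x_i$. For $0<\epsilon<1$, consider the compact polytope
\[
\Omega_\epsilon=\{(\bs y,\bs x)\in\Omega:\ x(A)\ge\epsilon^{n-|A|}\text{ for all nonempty }A\subset\mc V\}.
\]
Each point of $\Omega$ lies in $\Omega_\epsilon$ for all small $\epsilon$. The sum $\bs 1^\top\bs x$ is conserved. The balance equations give $\dot y_i\ge0$ where $y_i=0$, and $\dot x_i-\dot y_i\ge0$ where $y_i=x_i$.

Suppose that $x(A)=\epsilon^{n-|A|}$ for a nonempty proper subset $A$. Choose $j\notin A$ with an edge into $A$. The constraint for $A\cup\{j\}$ gives $x_j\ge(\epsilon^{-1}-1)x(A)$. Let $q_{\min}$ be the smallest edge rate and $\nu_{\max}$ the largest exit rate in the two generators. For small $\epsilon$,
\[
\tfrac d{dt}x(A)\ge q_{\min}x_j-\nu_{\max}x(A)>0 .
\]
Hence $\Omega_\epsilon$ is forward invariant for all small $\epsilon$. Moreover, $\dot{\bs y}\ge(\hat Q^\top-D)\bs y$, so
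\begin{equation}\label{eq:pos}
\bs y(t+s)\ge e^{s(\hat Q^\top-D)}\bs y(t),\qquad s>0.
\end{equation}
The matrix exponential has positive entries, which proves (i). Statement (ii) holds because $Q$ has a unique stationary distribution.

\medskip\noindent\textbf{The threshold:}
Let $\bs w\gg\bs 0$ be a left Perron eigenvector of $\hat Q^\top+B-D$, and set $U=\bs w^\top\bs y$. Then $\dot U=\mu_0U-\sum_iw_i\beta_iy_i^2/x_i$. On $\Omega_\epsilon$ there are therefore $k_1,k_2>0$ with
\begin{equation}\label{eq:U}
\mu_0U-k_2U^2\le\dot U\le\mu_0U-k_1U^2 .
\end{equation}
For any equilibrium $(\bs y^*,\bs x^*)$, variation of constants gives
\begin{equation}\label{eq:voc}
\bs x(t)-\bs x^*=e^{tQ^\top}(\bs x(0)-\bs x^*)+\int_0^t(\Delta e^{sQ})^\top\big(\bs y(t-s)-\bs y^*\big)\,ds .
\end{equation}
The first term decays exponentially, since $Q^\top$ is Hurwitz on the subspace of zero-sum vectors.

If $\mu_0\le0$, then $U$ decreases to zero. Equation~\eqref{eq:voc} then shows that $(\bs 0,\bs v)$ is stable and globally attracting, so there is no endemic equilibrium.

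If $\mu_0>0$, every solution in $\Omega_\epsilon$ with $U(0)>0$ has $\liminf U\ge\mu_0/k_2$. Thus $(\bs 0,\bs v)$ is unstable. For small $\epsilon'>0$, the set $\Omega_\epsilon\cap\{U\ge\epsilon'\}$ is nonempty, compact, convex and forward invariant. By Brouwer's theorem it contains an equilibrium. Together with (i), this proves (iii) and (iv).

\medskip\noindent\textbf{Global attraction of the endemic equilibrium:}
Assume $\mu_0>0$ and $\kappa<1/3$. Fix an endemic equilibrium $(\bs y^*,\bs x^*)$. We first show that
\begin{equation}\label{eq:kstar}
\kappa^*:=\max_k\frac1{x_k^*}\sum_iy_i^*G_{ik}<1 .
\end{equation}
From $Q^\top(\bs x^*-\bs v)=-\Delta^\top\bs y^*$ we get $\bs x^*-\bs v=\int_0^\infty(\Delta e^{sQ})^\top\bs y^*ds$. Let $M=\max_kx_k^*/v_k$. Since $\bs y^*\le M\bs v$, we have $|x_k^*/v_k-1|\le\kappa M$ for every $k$. It follows that $M\le1/(1-\kappa)$, and so $\kappa M<1/2$. Therefore $\kappa^*\le\kappa M/(1-\kappa M)<1$.

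Take a solution with $\bs y(0)\ne\bs 0$, and define the relative errors
\[
a_i=y_i/y_i^*-1,\qquad b_i=x_i/x_i^*-1 .
\]
For $j\ne i$, put $\alpha_{ij}=\hat q_{ji}y_j^*/y_i^*\ge0$. The equilibrium equation reads $\hat q_{ii}+\beta_i-\delta_i=\beta_ip_i^*-\sum_{j\ne i}\alpha_{ij}$. We also have $p_i^*(1+a_i)=p_i(1+b_i)$. Substituting both identities in~\eqref{eq:model} gives the exact equation
\begin{equation}\label{eq:a}
\dot a_i=\sum_{j\ne i}\alpha_{ij}(a_j-a_i)+\beta_ip_i(t)\,(b_i-a_i).
\end{equation}

By \eqref{eq:pos}, \eqref{eq:U} and $p_i\ge y_i$, there is $\rho>0$ such that $\beta_ip_i(t)\ge\rho$ for all $i$ and all $t\ge1$. Regard \eqref{eq:a} as a linear cooperative system for $\bs a$. If $\|\bs b(t)\|\le\bar b$ for $t\ge t_0\ge1$, then
\[
\pm\big(\bar b+\|\bs a(t_0)\|e^{-\rho(t-t_0)}\big)\bs 1
\]
are a supersolution and a subsolution. Hence $\limsup\|\bs a\|\le\limsup\|\bs b\|$. On the other hand, \eqref{eq:voc} gives $\limsup\|\bs b\|\le\kappa^*\limsup\|\bs a\|$. Both upper limits are finite, so by~\eqref{eq:kstar} both are zero. This proves attraction, and hence uniqueness.

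\medskip\noindent\textbf{Exponential stability of the endemic equilibrium:}
Suppose that the linearization on $\bs 1^\top\bs x=1$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Write an eigenvector as $(\bs a,\bs b)$ in the relative coordinates. By~\eqref{eq:a},
\[
\Big(\lambda+\sum_{j\ne i}\alpha_{ij}+\beta_ip_i^*\Big)a_i=\sum_{j\ne i}\alpha_{ij}a_j+\beta_ip_i^*b_i .
\]
Choosing $i$ with $|a_i|$ maximal gives $\|\bs a\|\le\|\bs b\|$. Solving the equation for $\bs x$ on the zero-sum subspace gives
\[
x_k^*b_k=\sum_iy_i^*a_i\int_0^\infty e^{-\lambda s}(\Delta e^{sQ})_{ik}\,ds ,
\]
so $\|\bs b\|\le\kappa^*\|\bs a\|$. Thus $\bs a=\bs b=\bs 0$, a contradiction.
\end{proof}

We now give explicit conditions for $\kappa<1/3$. Call $Q$ \emph{reversible} if $v_iq_{ij}=v_jq_{ji}$ for all $i,j$, and \emph{balanced} if $\bs v$ is uniform. A symmetric generator has both properties. The relation $\hat Q=\diag(d_i)Q$, with $d_i>0$, means that infected individuals choose destinations as susceptible ones do, but leave node $i$ at $d_i$ times the rate.

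\begin{theorem}[\textbf{\textit{Admissible differences in mobility}}]\label{thm:tol}
There is an absolute constant $c>0$ such that, under Assumption~\ref{as:conn}, each of the following conditions implies $\kappa<1/3$:
\begin{enumerate}
\item $\hat Q=\diag(d_i)Q$ and $\max_i|d_i-1|\le c/n$;
\item $Q$ is reversible, $\hat Q=\diag(d_i)Q$ and $\max_i|d_i-1|\le c/\log^{3/2}(1/v_{\min})$;
\item $Q$ is balanced and $|\hat q_{ij}-q_{ij}|\le q_{ij}/(3n)$ for all $i\ne j$;
\item $|\hat q_{ij}-q_{ij}|\le c\,q_{ij}/n^2$ for all $i\ne j$.
\end{enumerate}
In each case, the conclusion of Theorem~\ref{thm:main}(v) holds for all $B$ and $D$ with $\mu_0>0$.
\end{theorem}

The proof uses a bound on the length of the curve traced by the law of a Markov chain. The bound is proved in the Appendix.

\begin{lemma}\label{lem:length}
For an irreducible generator $Q$ on $n\ge2$ states, let
\[
\Gamma(Q)=\max_i\int_0^\infty\sum_j\big|(Qe^{tQ})_{ij}\big|\,dt .
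\]
Then $\Gamma(Q)\le Cn$. If $Q$ is reversible, then also $\Gamma(Q)\le C\log^{3/2}(1/v_{\min})$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tol}]
Let $k$ attain the maximum in the definition of $\kappa$, and put $\bs h(t)=e^{tQ}\bs e_k/v_k$. Let $Q^\dagger$ be the time-reversed generator, with entries $v_jq_{ji}/v_i$. Since $v_i\dot h_i=(Q^\dagger e^{tQ^\dagger})_{ki}$, we have
\begin{equation}\label{eq:kh}
\kappa=\int_0^\infty\sum_iv_i|(\Delta\bs h)_i|\,dt,\qquad
\int_0^\infty\sum_iv_i|\dot h_i|\,dt\le\Gamma(Q^\dagger).
\end{equation}
If $\hat Q=\diag(d_i)Q$, then $(\Delta\bs h)_i=(d_i-1)\dot h_i$, so $\kappa\le\max_i|d_i-1|\,\Gamma(Q^\dagger)$. Lemma~\ref{lem:length} now gives (i). It also gives (ii), where $Q^\dagger=Q$.

Next suppose that $|\hat q_{ij}-q_{ij}|\le\epsilon q_{ij}$ for all $i\ne j$. We use a level-set argument in the manner of Lov\'asz and Simonovits~\cite{LS}. At a fixed time, label the nodes so that $h_1\ge\dots\ge h_n$. Stationarity gives
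\[
\Phi_l:=\sum_{i\le l<j}v_iq_{ij}=\sum_{i\le l<j}v_jq_{ji},\qquad 1\le l<n .
\]
Let $g_i=\max(h_i,h_l)$. Then $(Q\bs g)_i\ge0$ for $i>l$, and $\bs v^\top Q\bs g=0$. Consequently
\[
0\ge\sum_{i\le l}v_i(Q\bs g)_i
=\sum_{i\le l}v_i\dot h_i+\sum_{i\le l<j}v_iq_{ij}(h_l-h_j)
\ge\sum_{i\le l}v_i\dot h_i+\Phi_l(h_l-h_{l+1}).
\]
It follows that
\begin{equation}\label{eq:level}
\sum_iv_i|(\Delta\bs h)_i|
\le\epsilon\sum_{i\ne j}v_iq_{ij}|h_i-h_j|
=2\epsilon\sum_{l=1}^{n-1}\Phi_l(h_l-h_{l+1})
\le-2\epsilon\sum_{l=1}^{n-1}\sum_{i\le l}v_i\dot h_i .
\end{equation}
Because $\sum_iv_i\dot h_i=0$, the right side is at most $\epsilon(n-1)\sum_iv_i|\dot h_i|$. Hence $\kappa\le\epsilon(n-1)\Gamma(Q^\dagger)$, which gives (iv).

If $Q$ is balanced, let $S_l(t)=\max_{|A|=l}\sum_{i\in A}h_i(t)/n$. This function is Lipschitz, with $S_l(0)=1$ and $S_l(\infty)=l/n$. For almost every $t$, its derivative is the last inner sum in~\eqref{eq:level}. Integration gives
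\[
\kappa\le2\epsilon\sum_{l=1}^{n-1}(1-l/n)=\epsilon(n-1),
\]
which proves (iii).
\end{proof}

\begin{remark}[\textbf{\textit{Symmetric networks}}]
A symmetric generator has $v_{\min}=1/n$. By Theorem~\ref{thm:tol}(ii), the endemic equilibrium of the model of~\cite{ABLN}, when it exists, therefore attracts every state containing infection if $|d_I/d_S-1|\le c/\log^{3/2}n$.
\end{remark}

\section{An Illustration of Instability}\label{sec:example}

The next result shows that conditions (i) and (iii) of Theorem~\ref{thm:tol} are optimal up to a constant factor.

\begin{theorem}[\textbf{\textit{Optimality of the order $1/n$}}]\label{thm:sharp}
There is $n_0$ with the following property. Let $n\ge n_0$ and $20\le n|d-1|\le40$. Then there are a balanced irreducible generator $Q$ on $n$ nodes and rates $\beta_i,\delta_i>0$ such that system~\eqref{eq:model}, with $\hat Q=dQ$, has $\mu_0>0$ and an unstable endemic equilibrium.
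\end{theorem}

In particular, for every $d\ne1$ close enough to one, stability fails on a network with $\lceil20/|d-1|\rceil$ nodes.

The network is a directed cycle with one chord. A population wave on the cycle loses a fraction of order $1/n$ of its amplitude on each lap. Almost everyone recovers at one node, and the infection regrows from a small seed carried by the chord. The position of the chord sets the phase of the infected wave. With a suitable phase, the difference in speed outweighs the loss.

\begin{proof}
Write $d=1+\sigma/n$. All error terms below are uniform for $20\le|\sigma|\le40$ as $n\to\infty$. Choose $\theta\in(0,1)$ such that
\[
\omega:=e^{-2\pi\ii\theta}=\frac{4-3\ii\sgn\sigma}5 .
\]
Set $K=\lfloor n^{3/4}\rfloor$, $\ell=\lfloor\theta n\rfloor$ and $h=n^{-1/2}$. For large $n$ we have $K+\ell<n-1$. Define
\[
g(z)=\frac{z(1-z)}{d(1-z)+z},\qquad z_K=\tfrac12,\qquad z_{k-1}=z_k-hg(z_k)\quad(1\le k\le K).
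\]
On $[0,1/2]$ we have $z/3\le g(z)\le2z$, and $g'$ and $g''$ are uniformly bounded. Thus $0<z_0\le e^{-Kh/3}$. Choose $\eta\in(0,1)$ with $\eta+(1-\eta)\eta^2=2z_0$. Then $\eta\le2z_0$, so $\eta$ tends to zero faster than any power of $1/n$.

\medskip\noindent\textbf{The network and its equilibrium:}
Identify node $n+1$ with node $1$. The nonzero edge rates are
\[
q_{i,i+1}=n\quad(i<K+\ell),\qquad
q_{i,i+1}=n(1-\eta)\quad(K+\ell\le i\le n),\qquad
q_{K+\ell,1}=n\eta .
\]
This generator is irreducible and balanced. Let $\nu_i=-q_{ii}$. Take $\beta_i=nh$ for $i\le K$, and take $\delta_n=d\nu_n(\eta^{-2}-1)$. For now, set all other infection and recovery rates to zero.

We use the infected outflow $Y_i=d\nu_iy_i$ and the total outflow $J_i=\nu_i(x_i-y_i)+Y_i$ as coordinates. Let $Y_i^{\rm in}$ and $J_i^{\rm in}$ be the corresponding inflows. System~\eqref{eq:model} becomes
\begin{equation}\label{eq:flux}
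\begin{aligned}
\nu_i^{-1}\big(\dot J_i+(d^{-1}-1)\dot Y_i\big)&=J_i^{\rm in}-J_i,\\
(d\nu_i)^{-1}\dot Y_i&=Y_i^{\rm in}-Y_i+\frac{\beta_i}{\nu_i}J_i\,g(Y_i/J_i)-\frac{\delta_i}{d\nu_i}Y_i .
\end{aligned}
\end{equation}
It has an equilibrium with $J_i=\nu_i/n$ and
\[
Y_i/J_i=z_i\quad(i\le K),\qquad Y_i/J_i=\tfrac12\quad(K<i<n),\qquad Y_n/J_n=\eta^2/2 .
\]
Indeed, the choice of $\eta$ gives $J_1^{\rm in}=1$ and $Y_1^{\rm in}=z_0$, and the remaining equations follow from the definitions. The vector field is homogeneous of degree one. We may therefore rescale the equilibrium to total mass one without changing its Jacobian.

\medskip\noindent\textbf{An unstable eigenvalue:}
We look for an eigenvalue $\lambda=2\pi\ii+\zeta/n$ with $|\zeta|\le200$. All errors are also uniform in $\zeta$. From now on $J_i,Y_i$ denote the components of an eigenvector, and $J_0,Y_0$ denote the perturbation of the inflow to node $1$. Given $(J_K,Y_K)$, we compute $(J_0,Y_0)$ in two ways.

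First go backward through the nodes $K,\dots,1$. Put
\[
Z_k=\frac{Y_k-z_kJ_k}{g(z_k)},\qquad m_k=|J_k|+|Z_k|,\qquad 0\le k\le K .
\]
The linearization of~\eqref{eq:flux} at node $k$ is equivalent to
\begin{align*}
J_{k-1}&=(1+\lambda/n)J_k+(\lambda/n)(d^{-1}-1)Y_k,\\
g(z_{k-1})Z_{k-1}&=\big(1-hg'(z_k)\big)g(z_k)Z_k+\frac{\lambda}{dn}Y_k-z_{k-1}(J_{k-1}-J_k).
\end{align*}
Taylor's formula gives $g(z_{k-1})=g(z_k)\big(1-hg'(z_k)+O(1/n)\big)$. The numbers $z_k$, $z_{k-1}$, $g(z_k)$ and $g(z_{k-1})$ are uniformly comparable, and $Y_k=O(z_km_k)$. Hence
\[
J_{k-1}=(1+\lambda/n)J_k+O(m_k/n^2),\qquad Z_{k-1}=Z_k+O(m_k/n).
\]
Since $K=o(n)$, we have $m_k=O(m_K)$ for all $k\le K$. Put $u=(1+\lambda/n)^{-1}$ and $m=|J_K|+|Y_K|$. Using $g(1/2)\to1/4$, we obtain
\begin{equation}\label{eq:back}
J_0=u^{-K}J_K+o(1/n)\,m,\qquad Z_0=4Y_K-2J_K+o(1)\,m .
\end{equation}

Next go forward through the nodes $K+1,\dots,n$. A node with $K<i<n$ multiplies its susceptible inflow by $(1+\lambda/\nu_i)^{-1}$ and its infected inflow by $(1+\lambda/(d\nu_i))^{-1}$. At the last node,
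\[
Y_n=O(\eta^2)\,m,\qquad J_n=(1+\lambda/\nu_n)^{-1}J_{n-1}+O(\eta^2)\,m .
\]
The inflow to node $1$ is $(J_0,Y_0)=(J_n,Y_n)+\eta(J_{K+\ell},Y_{K+\ell})$. With $w=(1+\lambda/(dn))^{-1}$, this gives
\begin{equation}\label{eq:fwd}
\begin{aligned}
J_0&=u^{n-K}\Big(J_K+\big((w/u)^{n-K-1}-1\big)Y_K\Big)+O(\eta)\,m,\\
Y_0&=\eta w^\ell Y_K+O(\eta^2)\,m .
\end{aligned}
\end{equation}
Expanding logarithms, we find $u^K\to1$, $w^\ell\to\omega$ and
\[
n(u^n-1)=-\zeta-2\pi^2+o(1),\qquad
n\big((w/u)^{n-K-1}-1\big)=2\pi\ii\sigma+o(1).
\]
Both $z_0$ and $g(z_0)$ equal $\tfrac12\eta(1+o(1))$. The forward computation therefore gives
\[
Z_0=2\omega Y_K-J_K+o(1)\,m .
\]

A nonzero pair $(J_K,Y_K)$ extends to an eigenvector exactly when the two computations agree. Equate the two values of $J_0$ and multiply by $nu^K$. Then equate the two values of $Z_0$. The result is a linear system
\[
\left[\begin{pmatrix}-\zeta-2\pi^2&2\pi\ii\sigma\\ 1&-(4-2\omega)\end{pmatrix}+o(1)\right]
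\begin{pmatrix}J_K\\ Y_K\end{pmatrix}=\bs 0
\]
whose coefficients are holomorphic in $\zeta$. The determinant of the leading matrix is $(4-2\omega)(\zeta-\zeta_*)$, where
\[
\zeta_*=-2\pi^2+\frac{2\pi\ii\sigma}{4-2\omega}
=-2\pi^2+\frac{\pi|\sigma|}3+\frac{2\pi\sigma}3\,\ii .
\]
For $20\le|\sigma|\le40$ we have $\operatorname{Re}\zeta_*>1$ and $|\zeta_*|<199$. By Rouch\'e's theorem, for large $n$ the exact determinant has a zero in $|\zeta-\zeta_*|<1$. This gives an eigenvalue with $\operatorname{Re}\lambda>0$. Its eigenvector has zero total mass, because mass is conserved and $\lambda\ne0$.

\medskip\noindent\textbf{Positive rates:}
At the equilibrium, $0<p_i^*<1$ for every $i$. Replace $(\beta_i,\delta_i)$ by $(\beta_i+\epsilon,\ \delta_i+\epsilon(1-p_i^*))$. This makes all rates positive and preserves the equilibrium. For small $\epsilon>0$, an eigenvalue with positive real part persists. The equilibrium lies in the relative interior of $\Omega$, so it is unstable. Finally, $\mu_0>0$ by Theorem~\ref{thm:main}(iii).
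\end{proof}

\section{Conclusions}\label{sec:conc}

The threshold theorem for SIS spreading under Markovian mobility survives a limited dependence of mobility on infection, uniformly in the infection and recovery rates. For changes of exit rates on strongly connected networks with $n$ nodes, the worst-case tolerance has order exactly $1/n$. For changes of individual edge rates on balanced networks, it lies between $1/(3n)$ and $20/n$ for large $n$. We do not know the optimal order for symmetric networks, or for changes of individual edge rates on unbalanced networks. For those cases Theorem~\ref{thm:tol} gives the lower bounds $c/\log^{3/2}n$ (for exit rates) and $c/n^2$.

\appendix
\section*{Appendix: Proof of Lemma~\ref{lem:length}}

\subsection*{A. A resolvent representation}

For $r>0$, define
\[
R_r=(rI-Q)^{-1},\qquad W_r=\frac d{dr}(rR_r)=R_r-rR_r^2=-QR_r^2,\qquad \tau(r)=\tr W_r .
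\]
The matrix $rR_r$ is stochastic. It tends to $\bs 1\bs v^\top$ as $r\to0$ and to $I$ as $r\to\infty$.

The strong Markov property gives $(R_r)_{ij}=\varphi_{ij}(r)(R_r)_{jj}$. Here $\varphi_{ij}(r)\in[0,1]$ is the Laplace transform of the hitting time of $j$ from $i$, so it is nonincreasing in $r$. Hence
\begin{equation}\label{eq:W}
(W_r)_{jj}=(R_r)_{jj}-r\sum_k(R_r)_{jk}(R_r)_{kj}\ge0,\qquad
(W_r)_{ij}\le\varphi_{ij}(r)(W_r)_{jj}.
\end{equation}
The same argument applies to the chain killed on leaving a set of nodes. In particular, $r\tr(rI-Q')^{-1}$ is nondecreasing in $r$ for every principal submatrix $Q'$ of $Q$.

The rows of $W_r$ sum to zero, and $\|QR_r\|\le2$. Together with~\eqref{eq:W}, this gives
\begin{equation}\label{eq:tau}
\|W_r\|\le2\min\{\tau(r),1/r\},\qquad\int_0^\infty\tau(r)\,dr=n-1 .
\end{equation}

With $S=rR_r$, we have $\frac d{dr}(3S^2-2S^3)=6rW_r^2$. Thus $I-\bs 1\bs v^\top=6\int_0^\infty rW_r^2\,dr$, and
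\[
Qe^{tQ}=6\int_0^\infty W_rF_r(t)\,dr,\qquad F_r(t)=-rQ^2R_r^2e^{tQ}\quad(t\ge0).
\]
Set $F_r(t)=0$ for $t<0$. For a matrix-valued function $F$ on $\mathbb R$, write $N(F)=\max_i\sum_j\|F_{ij}\|_{L^1}$. Then
\begin{equation}\label{eq:rep}
\Gamma(Q)\le6\max_i\int_0^\infty\sum_j|(W_r)_{ij}|\;N(F_r)\,dr .
\end{equation}

\subsection*{B. Reversible generators}

Let $Q$ be reversible, and put $L=\log(1/v_{\min})\ge\log2$. Applying \eqref{eq:W} to the entry $(j,i)$ and using reversibility, we get $(W_r)_{ij}\le(R_r)_{ij}(W_r)_{ii}/(R_r)_{ii}$. Since the rows of $W_r$ sum to zero,
\[
\sum_j|(W_r)_{ij}|\le2\frac d{dr}\log\big(r(R_r)_{ii}\big).
\]
The integral of the right side over $r>0$ is $2\log(1/v_i)\le2L$.

We use the theorem of Liskevich and Perelmuter~\cite{LiP}. It states that for $1<m<\infty$, a reversible Markov semigroup $e^{zQ}$ is a contraction on $L^m(\bs v)$ in the sector $|\arg z|<\arccos|1-2/m|$. Take $m=2+L$. Since $v_{\min}^{-1/m}\le e$, we have $\|e^{zQ}\|\le e$ in this sector.

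The sector contains the disc $|z-t|\le t/\sqrt m$ for each $t>0$. Cauchy's estimate therefore gives $\|Q^2e^{tQ}\|\le2em/t^2$. Hence
\[
\|F_r(t)\|\le\min\{4r,\ 2em/(rt^2)\},\qquad N(F_r)\le10\sqrt m .
\]
By~\eqref{eq:rep}, $\Gamma(Q)\le120L\sqrt{2+L}\le CL^{3/2}$.

\subsection*{C. A bound on one frequency band}

Now let $Q$ be any irreducible generator. Put $T(t)=e^{tQ}$ for $t\ge0$ and $T(t)=0$ for $t<0$. Write $\mc Fg(\xi)=\int e^{-\ii\xi t}g(t)\,dt$. The Cauchy--Schwarz inequality and Plancherel's theorem give
\begin{equation}\label{eq:L1}
\|g\|_{L^1}\le C\big(\|\mc Fg\|_{L^2}+\|(\mc Fg)'\|_{L^2}\big).
\end{equation}
Fix $\phi$ such that $\mc F\phi$ is smooth, is supported in $\frac1{64}\le|\xi|\le\frac14$, and equals one on $\frac1{32}\le|\xi|\le\frac18$. Let $\phi_a(t)=a\phi(at)$.

\begin{proposition}\label{prop:band}
If $r\ge2a>0$ and $a\tau(r)\le1/4$, then $N(\phi_a*T)\le Cr/a^2$.
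\end{proposition}

The proof uses the description of a Markov path as a loop-erased path together with a Poisson collection of loops; see~\cite{Wil,LeJ}. We derive the form that we need.

\begin{proof}
Replacing $Q$ by $Q/a$, we may assume $a=1$.

Let $\gamma$ be a self-avoiding directed path, possibly of length zero. Let $q_\gamma$ be the product of its edge rates, and let $Q_\gamma$ be the principal submatrix obtained by deleting its nodes. An empty matrix has determinant one and trace zero. Expanding the cofactors in Cramer's rule gives
\[
(R_s)_{ij}=\sum_{\gamma:i\to j}f_\gamma(s),\qquad
f_\gamma(s)=q_\gamma\frac{\det(sI-Q_\gamma)}{\det(sI-Q)} .
\]
The function $k_\gamma(t)=\tr e^{tQ}-\tr e^{tQ_\gamma}$ takes values in $[0,n]$, and
\[
-f_\gamma'(s)/f_\gamma(s)=\int_0^\infty e^{-st}k_\gamma(t)\,dt .
\]
Consequently
\[
\frac{f_\gamma(1+s)}{f_\gamma(1)}=\exp\Big(-\int_0^\infty(1-e^{-st})\Lambda_\gamma(dt)\Big),\qquad
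\Lambda_\gamma(dt)=e^{-t}k_\gamma(t)\frac{dt}t .
\]
This is the Laplace transform of the law $\rho_\gamma$ of the sum of the points of a Poisson process with intensity $\Lambda_\gamma$. Setting $H(t)=e^{-t}T(t)$, we obtain
\begin{equation}\label{eq:mix}
H_{ij}(t)\,dt=\sum_{\gamma:i\to j}f_\gamma(1)\rho_\gamma(dt).
\end{equation}

\medskip\noindent\textbf{A lower bound on the variance:}
Fix a starting node. The weights $f_\gamma(1)$ define a probability distribution on paths from that node, and we write $\mathbb E$ for its expectation. Define
\[
M_\gamma=\int t\,\Lambda_\gamma(dt),\qquad
M'_\gamma=\int_{t>8}t\,\Lambda_\gamma(dt),\qquad
V_\gamma=\int_{t\le8}t^2\Lambda_\gamma(dt).
\]
Summing \eqref{eq:mix} over $j$ shows that $\mathbb E\rho_\gamma$ is the exponential law with mean one. Its first two moments give
\[
\mathbb EM_\gamma=1,\qquad \mathbb EM_\gamma^2+\mathbb E\int t^2\Lambda_\gamma(dt)=2 .
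\]
Hence $1\le\mathbb EM_\gamma^2\le2$ and $\mathbb EM'_\gamma\le1/8$.

Since $r\tr(rI-Q_\gamma)^{-1}$ is nondecreasing,
\[
\tfrac14\ge\tau(r)\ge\frac d{dr}\Big(r\int_0^\infty e^{-rt}k_\gamma(t)\,dt\Big)
=\int(1-rt)e^{-(r-1)t}\,t\,\Lambda_\gamma(dt).
\]
For $r\ge2$, the factor $(1-rt)e^{-(r-1)t}$ is at least $1-2rt$, and it is also at least $-1$. Use the first bound for $t\le8$ and the second for $t>8$. This gives
\[
2rV_\gamma\ge X_\gamma:=M_\gamma-2M'_\gamma-\tfrac14 .
\]
We have $\mathbb EX_\gamma\ge1/2$ and $X_\gamma\le M_\gamma$. By the Cauchy--Schwarz inequality, $\frac12\le\frac14+\sqrt{2\,\mathbb P(X_\gamma>1/4)}$. Thus, from every starting node,
\begin{equation}\label{eq:var}
\mathbb P\big(V_\gamma>1/(8r)\big)\ge1/32 .
\end{equation}

\medskip\noindent\textbf{Smoothing:}
Let $\rho=\rho_{\gamma_1}*\dots*\rho_{\gamma_m}$, $\Lambda=\sum_l\Lambda_{\gamma_l}$ and $V=\sum_lV_{\gamma_l}$. The law $\rho_0$ of the centered sum of the Poisson points in $(0,8]$ is a convolution factor of $\rho$. Its Fourier transform is $e^\Psi$, where
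\[
\Psi(\xi)=\int_{t\le8}(e^{-\ii\xi t}-1+\ii\xi t)\,\Lambda(dt).
\]
For $|\xi|\le1/4$ we have $\operatorname{Re}\Psi\le-\xi^2V/3$ and $|\Psi'|\le|\xi|V$. The support of $\mc F\phi$ is bounded away from zero, so \eqref{eq:L1} gives
\begin{equation}\label{eq:smooth}
\|\phi*\rho\|_{L^1}\le\|\phi*\rho_0\|_{L^1}\le C(1+V)e^{-2cV}\le Ce^{-cV}.
\end{equation}

Finally, $H^{*m}(t)=t^{m-1}e^{-t}T(t)/(m-1)!$, so $T=\sum_{m\ge1}H^{*m}$. Sample $\gamma_1,\gamma_2,\dots$ successively, starting each path at the endpoint of the previous one. By \eqref{eq:mix} and \eqref{eq:smooth}, and then by \eqref{eq:var} applied conditionally at each step,
\[
N(\phi*H^{*m})\le C\max_i\mathbb E_i\exp\Big(-c\sum_{l=1}^mV_{\gamma_l}\Big)\le C(1-c'/r)^m .
\]
Summing over $m$ gives $N(\phi*T)\le Cr$.
\end{proof}

\subsection*{D. Summation over the bands}

Let $a$ range over the integer powers of two. Let $u_a$ be $1/a$ times the Lebesgue measure of $\{r>0:a\tau(r)>1/4\}$. By~\eqref{eq:tau},
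\begin{equation}\label{eq:ua}
\sum_au_a=\int_0^\infty\sum_{a:\,1/a<4\tau(r)}\frac1a\;dr\le8(n-1).
\end{equation}
The interval $[2a,(3+u_a)a]$ has length greater than $au_a$, so it contains a point $r$ with $a\tau(r)\le1/4$. Proposition~\ref{prop:band} gives
\begin{equation}\label{eq:band}
N(\phi_a*T)\le C(1+u_a)/a .
\end{equation}

Let $\chi_r$ be the unit point mass at zero minus the measure $re^{rs}1_{s<0}\,ds$. For $t\ge0$, we have $(\chi_r*T)(t)=(I-rR_r)e^{tQ}$. Hence $F_r$ agrees on $t\ge0$ with
\[
\tilde F_r=-r\,\chi_r*\chi_r*T .
\]
The function $\tilde F_r$ is bounded and decays exponentially in both directions. The measure $-r\chi_r*\chi_r$ has Fourier transform $r\xi^2/(r-\ii\xi)^2$.

Choose a smooth $\psi$, supported in $\frac1{32}\le|\xi|\le\frac18$, with $\sum_a\psi(\xi/a)=1$ for $\xi\ne0$. Since $\mc F\phi_a=1$ on the support of $\psi(\cdot/a)$, we have in $L^2$
\[
\tilde F_r=\sum_a\eta_{r,a}*\phi_a*T,\qquad
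\mc F\eta_{r,a}(\xi)=\frac{r\xi^2}{(r-\ii\xi)^2}\,\psi(\xi/a).
\]
After the substitution $\xi=a\xi'$, this transform and its derivative in $\xi'$ are bounded by $Ca\min\{r/a,a/r\}$ and have a fixed compact support. By~\eqref{eq:L1}, $\|\eta_{r,a}\|_{L^1}\le Ca\min\{r/a,a/r\}$. Fatou's lemma and~\eqref{eq:band} now give
\[
N(F_r)\le C\sum_a\min\{r/a,a/r\}\,(1+u_a).
\]

We have $\sum_a\min\{r/a,a/r\}\le4$ and $\int_0^\infty\min\{r/a,a/r\}\,dr/r=2$. Insert the bound on $N(F_r)$ in~\eqref{eq:rep}. Use $\|W_r\|\le2\tau(r)$ for the terms without $u_a$, and $\|W_r\|\le2/r$ for the terms with $u_a$. By \eqref{eq:tau} and~\eqref{eq:ua},
\[
\Gamma(Q)\le C\int_0^\infty\tau(r)\,dr+C\sum_au_a\le Cn .
\]
This proves Lemma~\ref{lem:length}. \qed

\end{document}
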